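\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\Law}[1]{\ensuremath{\mathrm{E}#1}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\N}{\mathbb N}

\title{Column-Recursive Magmas: A Hand Proof of\texorpdfstring{\\}{ }
28 Order-Five Austin Classifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Column-Recursive Magmas}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An Austin law is a magma identity that has an infinite model and no nontrivial
finite one.  Zhao, Wu, Yang, and Miao showed that 28 particular identities of
order five, forming fourteen dual pairs, are Austin laws.  Their proof rests on
a machine-generated Lean certificate for each law and on an earlier automated
classification of the finite models.  We prove the same theorem by hand.

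One recursion builds a model for each pair.  It fills in a multiplication table
on $\N$ column by column, and each column agrees with a pairing function in all
but at most one entry.  Such a table is automatically right cancellative.  The
identities then follow from a decoding lemma, two observations about products,
and five short cases.  We also prove directly that the finite models are
trivial, so the argument uses no computation and no external result.
\end{abstract}

\section{Introduction}

A single identity in one binary operation can hold in an infinite magma and yet
fail in every finite magma with more than one element~\cite{Austin1965}.
Identities of this kind are called \emph{Austin laws}.  The Equational Theories
Project (ETP) listed 96 identities of order five whose finite models are
trivial and for which it found no infinite
model~\cite{BolanEtAl2025,ETPOrder5}.

Zhao, Wu, Yang, and Miao~\cite{ZhaoEtAl2026} proved that 28 of these identities
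are Austin laws.  Their models are sets of trees in which a product is the
formal pair of its factors, unless a Horn clause prescribes an exception.  The
clause is interpreted through a simultaneous least fixed point of two ternary
relations, one of them multivalued.  For each law one must then show that the
exceptions are single-valued and that the identity holds.  Both steps are
carried out in generated Lean files.

This paper gives a proof that can be read in full.  We keep two ingredients
of~\cite{ZhaoEtAl2026}: pairing as the default product, and the shapes of the
exceptions.  What changes is the definition of the operation.  Up to duality,
every law has the form $x\simeq y\,s(x,y,z)$.  Inside $s$, exceptions need to
be allowed only at products whose right factor is a variable.  We can therefore
define $uv$ by ordinary recursion on $v\in\N$, allowing at most one exception
for each $v$ and giving it a value below $v$.  Right cancellation is then
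available before anything has been proved about the law, and it does the work
of all the single-valuedness proofs.

The contributions are:
\begin{enumerate}
  \item one recursive definition and one decoding lemma, which replace the
    fixed-point semantics and the fourteen functionality certificates;
  \item a joint verification of the fourteen identities, which replaces the
    generated case analyses; and
  \item a direct proof that their finite models are trivial, a fact
    that~\cite{ZhaoEtAl2026} quotes from~\cite{ETPOrder5}.
\end{enumerate}

Section~\ref{sec:problem} lists the laws.  Section~\ref{sec:model} constructs
the magmas and Section~\ref{sec:correctness} shows that they are models.
Section~\ref{sec:classification} treats finite models and concludes with the
classification, Theorem~\ref{thm:main}.

\section{Problem setting}
\label{sec:problem}

\subsection{Austin laws and duality}

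A magma is a nonempty set with a binary operation, written here as
juxtaposition.  It is \emph{trivial} if it has one element.  It
\emph{satisfies} a law $p\simeq q$ if the terms $p$ and $q$ agree under every
assignment of the variables.  We use the ETP numbering \Law{n} of
laws~\cite{BolanEtAl2025}.

\begin{definition}
An \emph{Austin law} is a law that has an infinite model and whose finite
models are all trivial.
\end{definition}

The \emph{dual} of a law is its mirror image.  Transposing a multiplication
table turns a model of a law into a model of its dual on the same set.  Hence
the dual of an Austin law is an Austin law.

\subsection{The fourteen representatives}

Appendix~\ref{app:identities} lists the 28 laws in dual pairs.  One member of
each pair has the form
\begin{equation}
  x\simeq y\,s(x,y,z), \label{eq:law}
\end{equation}
with $s$ as in Table~\ref{tab:laws}.  Nine of the terms $s$ fall into two
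families, A and B.  In these families the letters $a,b,c,d$ are names for
variables among $x,y,z$.  For example, $abcd=xyyz$ gives $s=x(y(y(zy)))$.

\begin{table}[ht]
\caption{The fourteen laws $x\simeq y\,s$ and their patterns $t$.  Family A is
divided into the groups A1, A2, and A3.}
\label{tab:laws}
\centering
\small
\setlength{\tabcolsep}{5pt}
\begin{tabular}{@{}lllll@{}}
\toprule
Law & Family & Letters & Term $s$ & Pattern $t$ \\
\midrule
\Law{4952} & A1 & $abcd=xyyz$ & $a(b(c(dc)))$
  & $\pair{a}{\pair{b}{\pair{c}{dc}}}$ \\
\Law{5012} & A1 & $abcd=xzzy$ & same & same \\
\Law{5295} & A1 & $abcd=zyyx$ & same & same \\
\Law{5066} & A2 & $abcd=yxyz$ & same & same \\
\Law{5141} & A2 & $abcd=yzyx$ & same & same \\
\Law{4957} & A3 & $abcd=xyzx$ & same & same \\
\midrule
\Law{9345} & B & $abc=xzy$ & $(ac)(b(cc))$
  & $\pair{ac}{\pair{b}{\pair{c}{c}}}$ \\
\Law{9384} & B & $abc=xyz$ & same & same \\
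\Law{9667} & B & $abc=zxy$ & same & same \\
\midrule
\Law{7701}  & & & $y((x(zx))y)$ & $\pair{y}{\pair{x}{zx}\,y}$ \\
\Law{7755}  & & & $y((z(xx))y)$ & $\pair{y}{\pair{z}{\pair{x}{x}}\,y}$ \\
\Law{9680}  & & & $(zy)(y(xy))$ & $\pair{zy}{\pair{y}{xy}}$ \\
\Law{11081} & & & $(x(yx))(zy)$ & $\pair{\pair{x}{yx}}{zy}$ \\
\Law{11116} & & & $(x(zx))(yy)$ & $\pair{\pair{x}{zx}}{\pair{y}{y}}$ \\
\bottomrule
\end{tabular}
\end{table}

\section{A recursive construction of infinite magmas}
\label{sec:model}

Fix a row of Table~\ref{tab:laws} for this section and the next.

\subsection{The carrier and the pattern}

The carrier is $\N=\{0,1,2,\ldots\}$.  Let $\pair{u}{v}$ be the integer
$2^u\cdot3^v$.  We use only two properties of this pairing: it is injective,
and $\pair{u}{v}>\max(u,v)$.  Juxtaposition will always denote the magma
operation, never multiplication of integers.

The \emph{pattern} $t(x,y,z)$ in the last column of the table is the term $s$
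with some of its products replaced by pairs.  Every product that remains in $t$
has one of the variables $x,y,z$ as its right factor.

\subsection{The operation}

\begin{definition}[Column recursion]
\label{def:op}
Let $n\in\N$, and suppose that $uv$ has been defined for all $u\in\N$ and all
$v<n$.  Then $t(x,y,z)$ is defined whenever $x,y,z<n$.  If $t(x,y,z)=n$ for
some $x,y,z<n$, take the lexicographically first such triple and put
\[
  yn=x.
\]
This product is called \emph{exceptional}.  For every other $u$, and for every
$u$ if there is no such triple, put $un=\pair{u}{n}$.  These products are
called \emph{default}.
\end{definition}

This defines a total operation on $\N$.  Its basic properties do not depend on
the pattern.

\begin{lemma}[Order and cancellation]
\label{lem:order}
Let $u,v\in\N$.
\begin{enumerate}
  \item[(i)] $uv\ne v$, and $uv$ is default if and only if $uv>v$.  If
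    $u\ge v$, then $uv$ is default.
  \item[(ii)] If $uv=\pair{p}{q}$, then $q\le v$.
  \item[(iii)] The numbers $v$ and $uv$ determine $u$, and $u<\max(v,uv)$.  In
    particular, $u<\pair{v}{uv}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A default product $uv$ exceeds $u$ and $v$.  An exceptional one has $u<v$ and
$uv<v$.  This gives (i) and the inequalities in (iii).  In (ii), either the
product is default and $q=v$, or $q<uv<v$.  Finally, for fixed $v$ the default
products are distinct and exceed $v$, while the exceptional product, if there
is one, is less than $v$.  So $u\mapsto uv$ is injective.
\qed
\end{proof}

\section{Correctness}
\label{sec:correctness}

We prove Eq.~\eqref{eq:law} in two steps: first $y\,t=x$, and then $t=s$.

\subsection{Decoding the pattern}

\begin{lemma}[Decoding]
\label{lem:decode}
The number $t(x,y,z)$ determines $x,y,z$ and exceeds each of them.
Consequently, the exceptional products are exactly the products
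\[
  y\,t(x,y,z)=x\qquad(x,y,z\in\N).
\]
\end{lemma}

\begin{proof}
Call a subexpression of $t$ \emph{recovered} if its value is determined by the
value of $t$ and is smaller than it.  The two components of $t$ are recovered,
and so are the components of any recovered pair.  By
Lemma~\ref{lem:order}(iii), if $v$ and $uv$ are recovered, then so is $u$.

These rules reach all three variables.  In family A, unpairing gives $a,b,c$,
and then $dc$ gives $d$.  In family B, unpairing gives $b,c$, and then $ac$
gives $a$.  In \Law{7701} and \Law{7755} we obtain $y$, cancel it from the
second component, and read $x,z$ from $\pair{x}{zx}$ or
$\pair{z}{\pair{x}{x}}$.  In \Law{9680} we obtain $y$ and cancel it from $xy$
and $zy$.  In \Law{11081} we obtain $x$, then $y$ from $yx$, then $z$ from
$zy$.  In \Law{11116} we obtain $x,y$, and then $z$ from $zx$.

Thus any triple $(x,y,z)$ is the one and only candidate at stage $n=t(x,y,z)$
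of Definition~\ref{def:op}.
\qed
\end{proof}

\subsection{Excluding unintended exceptions}

\begin{lemma}[Two default products]
\label{lem:default}
Let $u,v\in\N$.
\begin{enumerate}
  \item[(i)] $v(uv)=\pair{v}{uv}$.
  \item[(ii)] In family B, \Law{7755}, and \Law{11116}, the product
    $u\pair{v}{v}$ is default.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The second component of $t(x,y,z)$ never equals $y$.  Indeed, in
\Law{7701}, \Law{7755}, and \Law{11081} it is a product with right factor $y$,
so Lemma~\ref{lem:order}(i) applies.  In the other rows it is a pair exceeding
$y$; for \Law{5012} this uses Lemma~\ref{lem:order}(iii).  Now suppose that the
product of $v$ and $uv$ is exceptional.  Then $uv=t(x,v,z)>v$ for some $x,z$,
so $uv=\pair{u}{v}$.  Hence $t(x,v,z)$ has second component $v$, a
contradiction.

(ii) It suffices to show that the two components of $t$ always differ.  In
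family B, $ac=\pair{b}{\pair{c}{c}}$ would contradict
Lemma~\ref{lem:order}(ii).  Equality would give $y=\pair{z}{\pair{x}{x}}\,y$ in
\Law{7755} and $zx=x$ in \Law{11116}, both contrary to
Lemma~\ref{lem:order}(i).
\qed
\end{proof}

\begin{lemma}[The pattern is the term]
\label{lem:agree}
For all $x,y,z\in\N$, $s(x,y,z)=t(x,y,z)$.
\end{lemma}

\begin{proof}
We show that, for every pair $\pair{p}{q}$ written in $t$, the product $pq$ is
default.  Replacing these pairs by products then turns $t$ into $s$ without
changing its value.

Lemma~\ref{lem:order}(i) covers the pairs $\pair{v}{v}$, and
Lemma~\ref{lem:default} covers the pairs $\pair{v}{uv}$ and
$\pair{u}{\pair{v}{v}}$ in the table.  This finishes \Law{7701}, \Law{7755},
and \Law{11116}, and leaves five pairs.  For each of them, suppose that $pq$ is
exceptional.  By Lemma~\ref{lem:decode},
\[
  p=y',\qquad q=t(x',y',z')
\]
for some $x',y',z'$.  We write $a',b',c',d'$ for the values of the letters under
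this second assignment.

\smallskip\noindent
\emph{Family A, middle pair.}
Here $b=y'$ and $\pair{c}{dc}=\pair{a'}{\pair{b'}{\pair{c'}{d'c'}}}$.  So
$c=a'$ and $dc=\pair{b'}{\pair{c'}{d'c'}}$.  Lemma~\ref{lem:order}(ii) and
(iii) give
\[
  \max(c',d')<\pair{c'}{d'c'}\le c.
\]
But $c=b=y'\in\{c',d'\}$ in A1, and $c=a'\in\{c',d'\}$ in A2 and A3.

\smallskip\noindent
\emph{Family A, outer pair.}
Here $a=y'$ and
$\pair{b}{\pair{c}{dc}}=\pair{a'}{\pair{b'}{\pair{c'}{d'c'}}}$.  So $c=b'$ and
$dc=\pair{c'}{d'c'}$.  We claim that $c=c'$.  In A1, $c=b'=c'$.  In A2,
$c=a=y'=c'$.  In A3, $c=b'=y'=a=d$, so $dc=\pair{c}{c}$ and again $c=c'$.
Therefore $dc=\pair{c}{d'c}>c$, and $dc$ is the default product $\pair{d}{c}$.
This gives $d'c=c$, contrary to Lemma~\ref{lem:order}(i).

\smallskip\noindent
\emph{Family B, outer pair.}
Here $ac=y'$ and $\pair{b}{\pair{c}{c}}=\pair{a'c'}{\pair{b'}{\pair{c'}{c'}}}$.
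So $c=b'=\pair{c'}{c'}$.  Since $y'\in\{b',c'\}$, we have $y'\le c$.  But
$ac=a\pair{c'}{c'}$ is default by Lemma~\ref{lem:default}(ii), so $y'=ac>c$.

\smallskip\noindent
\emph{\Law{9680}, outer pair.}
Here $zy=y'$, and the first components of $\pair{y}{xy}=t(x',y',z')$ give
$z'y'=y$.  We use only these two equations.  They are symmetric and force
$y\ne y'$, so we may assume $y<y'$.  Then $zy$ is default and $z'y'$ is
exceptional, so for some $w$
\[
  \pair{z}{y}=y'=t(y,z',w)=\pair{wz'}{\pair{z'}{yz'}}.
\]
Hence $y=\pair{z'}{yz'}$, contrary to Lemma~\ref{lem:order}(iii).

\smallskip\noindent
\emph{\Law{11081}, outer pair.}
Here $\pair{x}{yx}=y'$ and $zy=t(x',y',z')$, so $y<y'<zy$.  Thus
$zy=\pair{z}{y}$, and second components give $y=z'y'$.  Since $y<y'$, the
product $z'y'$ is exceptional, so for some $w$
\[
  \pair{x}{yx}=y'=t(y,z',w)=\pair{\pair{y}{z'y}}{wz'}.
\]
Hence $x=\pair{y}{z'y}>z'$ and $yx=wz'$.  The first component of $x$ is $y$,
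whereas the first component of any $t(u,y,v)$ is $\pair{u}{yu}>y$.  So $yx$ is
default.  Now $wz'=\pair{y}{x}$ with $x>z'$, contrary to
Lemma~\ref{lem:order}(ii).
\qed
\end{proof}

\begin{proposition}[Infinite models]
\label{prop:infinite}
Each law in Table~\ref{tab:laws} has a model with carrier $\N$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:agree} and~\ref{lem:decode},
$y\,s(x,y,z)=y\,t(x,y,z)=x$.
\qed
\end{proof}

\section{Finite models and the classification}
\label{sec:classification}

\subsection{Triviality of finite models}

Finiteness enters in the usual way: a map from a finite set to itself is
injective exactly when it is surjective.  Write $L_v(u)=vu$ and $R_v(u)=uv$.

\begin{proposition}[Finite models]
\label{prop:finite}
Every finite model of a law in Table~\ref{tab:laws} is trivial.
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:law}, every $L_y$ is surjective, hence bijective.  So left
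factors cancel, and $s(x,y,z)=L_y^{-1}(x)$ is bijective in $x$ and independent
of $z$.

\smallskip\noindent
\emph{\Law{5141}, \Law{5295}, \Law{9345}, \Law{9680}, \Law{7701}, \Law{7755}.}
In the first four laws, $x$ enters $s$ only through $xy$, so every $R_y$ is
injective.  In the last two, $s$ has the form $y(uy)$, so every $R_y$ is
surjective.  Thus right factors cancel too.  As $z$ occurs exactly once in $s$,
the map $z\mapsto s$ is injective.  It is also constant, so the magma is
trivial.

\smallskip\noindent
\emph{\Law{4952}, \Law{5066}, \Law{11081}, \Law{11116}, \Law{9667}.}
We show that products do not depend on their left factor.  In the first three
laws, left cancellation in $s$ shows that $zy$ is independent of $z$.  In the
last two, bijectivity of $x\mapsto s$ makes $R_{yy}$ bijective.  For
\Law{11116}, cancelling $yy$ and $x$ from $(x(zx))(yy)$ shows that $zx$ is
independent of $z$.  For \Law{9667}, choose $x$ with $x(yy)=yy$ and cancel $yy$
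from $s=(zy)(yy)$.  In all five cases the value of a term therefore depends only
on its last letter.  The last letter of $y\,s$ is $y$, so Eq.~\eqref{eq:law}
makes all $x$ equal.

\smallskip\noindent
\emph{\Law{9384}:} $x=y((xz)(y(zz)))$.
Every $R_z$ is injective, hence bijective.  Given $z$, choose $y$ with
$y(zz)=z$ and put $x=z$.  Then $y(zz)=z=y((zz)z)$.  Cancelling $y$ on the left
and $z$ on the right gives $z=zz$.  For arbitrary $y,z$, the law with $x=y$ now
reads $y=y(yz)$.  Since also $y=y(yy)$, we obtain $z=y$.

\smallskip\noindent
\emph{\Law{4957}.}
By left cancellation, $g(x)=z(xz)$ is independent of $z$, and the law reads
\begin{equation}
  x=y(x(y\,g(x))). \label{eq:4957}
\end{equation}
If $g(x)=g(x')$, then $xz=x'z$ for all $z$, so $x=x'$ by Eq.~\eqref{eq:4957}.
Thus $g$ is injective.  Fix $u$ and let $q=uu$.  The choices $z=u$ and $z=q$
give $g(u)=uq$ and $g(u)=q(uq)=q\,g(u)$.  Hence Eq.~\eqref{eq:4957} with
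$(x,y)=(u,q)$ gives $u=q(u\,g(u))$.  With $(x,y)=(q,u)$ it gives
$uu=u(q(u\,g(q)))$, that is, $u=q(u\,g(q))$.  So $g(q)=g(u)$ and $q=u$.
Therefore $uu=u$ and $g(u)=u$ for all $u$, and Eq.~\eqref{eq:4957} becomes
$x=y(x(yx))=y\,g(y)=y$.

\smallskip\noindent
\emph{\Law{5012}.}
By left cancellation, $g(y)=z(z(yz))$ is independent of $z$, and the law reads
$x=y(x\,g(y))$.  For every $u$,
\begin{equation}
  u=u(u\,g(u)),\qquad u\,g(u)=g(g(u)). \label{eq:5012}
\end{equation}
The first equation is the law with $x=y=u$.  For the second, let $w=g(u)$ and
cancel $w$ twice in $w(w(uw))=g(u)=w=w(w\,g(w))$.

Now fix $u$, and put $w=g(u)$ and $v=g(w)=uw$.  The law gives $uw=v=u(vw)$, so
$vw=w$.  By Eq.~\eqref{eq:5012}, $wv=g(v)=w(w(vw))=w(ww)$, and then
\[
  w=w(wv)=w(w(ww))=g(w).
\]
For any $z$, the law now gives $z=w(zw)$, so $g(z)=w(w(zw))=wz$.  Hence
$w=g(w)=z(z(wz))=z(z\,g(z))=z$, and the magma is trivial.
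\qed
\end{proof}

\subsection{The classification}

\begin{theorem}[Zhao, Wu, Yang, and Miao~\cite{ZhaoEtAl2026}]
\label{thm:main}
The 28 laws in Appendix~\ref{app:identities} form fourteen dual pairs, and all
of them are Austin laws.
\end{theorem}

\begin{proof}
The laws in the left column of the appendix are those of Table~\ref{tab:laws}.
They are Austin laws by Propositions~\ref{prop:infinite}
and~\ref{prop:finite}.  Each law in the right column is the mirror image of its
neighbor, with $y$ and $z$ interchanged in \Law{41253}, \Law{40914}, and
\Law{36714}.  So these are Austin laws too.
\qed
\end{proof}

\section{Related work}

\paragraph{Trace-tree magmas.}
The closest work is~\cite{ZhaoEtAl2026}, which contains the only earlier proof
of Theorem~\ref{thm:main} that we know.  Its search discovered the patterns of
Table~\ref{tab:laws}: up to duality, they are the heads of its fourteen Horn
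clauses, with each intermediate result replaced by the corresponding product.
In that paper an intermediate result ranges over a multivalued relation, which
admits the default pair even where an exception applies, and the operation is
defined only after functionality has been certified.  Here the operation comes
first and intermediate results are its actual values.  Lemma~\ref{lem:decode}
takes the place of the functionality certificates, and
Lemmas~\ref{lem:default} and~\ref{lem:agree} take the place of the generated
absence-of-exception proofs.

\paragraph{Other infinite models.}
Defining a model on the natural numbers by cases on prime factorizations is an
idea associated with Kisielewicz; see~\cite{Kisielewicz1997} and
\cite[Sec.~1.3]{BolanEtAl2025}.  Filling in a table in stages is also the
principle of the ETP greedy method~\cite[Sec.~5.5]{BolanEtAl2025}, which
extends finite partial tables subject to a rule set.  The comparison of a
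pattern with its own parts in Lemma~\ref{lem:agree} is analogous to the overlap
test of Knuth and Bendix~\cite{KnuthBendix1970}.  Models of other laws have been
obtained from prover saturations~\cite{JanotaEtAl2026,XieEtAl2026}.

\paragraph{Finite models.}
The statement of Proposition~\ref{prop:finite} is due to
ETP~\cite{ETPOrder5}.  Passing between injectivity and surjectivity is the
standard tool for such results~\cite{BolanEtAl2025,XieEtAl2026}.  We include a
proof to keep the paper self-contained.

\section{Limitations and future work}

We reprove the classification theorem of~\cite{ZhaoEtAl2026} and classify no
further law.  The search procedure and the other certificates of that paper are
outside our scope, and our proof has not been formalized.
Definition~\ref{def:op} and Lemma~\ref{lem:order} apply to any pattern whose
products have variables as right factors, but
Lemmas~\ref{lem:decode}--\ref{lem:agree} use the shapes in
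Table~\ref{tab:laws}.  It would be useful to know which of the other order-five
candidates pass the same checks.

\section{Conclusion}

Up to transposition, each of the 28 laws has a model on $\N$ whose table differs
from a pairing function in at most one entry per column.  Building the table by
columns gives totality and right cancellation at once.  Elementary inequalities
then prove the identities, and cancellation rules out nontrivial finite models.

\appendix

\section{The 28 identities}
\label{app:identities}

\begin{center}
\small
\setlength{\tabcolsep}{6pt}
\begin{tabular}{@{}llll@{}}
\toprule
Law & Identity & Dual & Identity \\
\midrule
\Law{4952}  & $x\simeq y(x(y(y(zy))))$ & \Law{41252} & $x\simeq ((((yz)y)y)x)y$ \\
\Law{5012}  & $x\simeq y(x(z(z(yz))))$ & \Law{41253} & $x\simeq ((((yz)y)y)x)z$ \\
\Law{5295}  & $x\simeq y(z(y(y(xy))))$ & \Law{40909} & $x\simeq ((((yx)y)y)z)y$ \\
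\Law{5066}  & $x\simeq y(y(x(y(zy))))$ & \Law{41239} & $x\simeq ((((yz)y)x)y)y$ \\
\Law{5141}  & $x\simeq y(y(z(y(xy))))$ & \Law{40917} & $x\simeq ((((yx)y)z)y)y$ \\
\Law{4957}  & $x\simeq y(x(y(z(xz))))$ & \Law{40914} & $x\simeq ((((yx)y)z)x)z$ \\
\Law{9345}  & $x\simeq y((xy)(z(yy)))$ & \Law{36713} & $x\simeq (((yy)z)(yx))y$ \\
\Law{9384}  & $x\simeq y((xz)(y(zz)))$ & \Law{36714} & $x\simeq (((yy)z)(yx))z$ \\
\Law{9667}  & $x\simeq y((zy)(x(yy)))$ & \Law{36638} & $x\simeq (((yy)x)(yz))y$ \\
\Law{7701}  & $x\simeq y(y((x(zx))y))$ & \Law{38303} & $x\simeq ((y((xz)x))y)y$ \\
\Law{7755}  & $x\simeq y(y((z(xx))y))$ & \Law{38249} & $x\simeq ((y((xx)z))y)y$ \\
\Law{9680}  & $x\simeq y((zy)(y(xy)))$ & \Law{36524} & $x\simeq (((yx)y)(yz))y$ \\
\Law{11081} & $x\simeq y((x(yx))(zy))$ & \Law{35036} & $x\simeq ((yz)((xy)x))y$ \\
\Law{11116} & $x\simeq y((x(zx))(yy))$ & \Law{34888} & $x\simeq ((yy)((xz)x))y$ \\
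\bottomrule
\end{tabular}
\end{center}

\end{document}
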